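# Newton's method on Riemannian manifolds: curvature, conditioning and the loss of affine invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest possible ball of uniform quadratic convergence of Newton's method is studied at a minimizer whose Hessian has condition number $\kappa$. The method may use any smooth torsion-free connection and any smooth retraction. In dimension at least three a dichotomy is proved. If the connection is projectively flat with symmetric non-positive Ricci tensor, then near each point all positive definite Hessians are realized by functions sharing one Newton iteration. Otherwise, on a non-empty open set of minimizers and for suitable Hessians, the best radius attained by any $C^2$ function has exact order $\kappa^{-1/2}$. The second case always occurs on compact manifolds with finite fundamental group. For the Levi-Civita connection, the covariant invariant $\gamma$ at a non-degenerate zero of a smooth vector field is also determined up to universal factors.

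*Keywords:* Newton's method; Riemannian manifold; affine invariance; Smale's point estimate theory; projectively flat connection.

## 1. Introduction

Newton's method in a linear space is affine invariant, so ill-conditioning alone does not harm it (cf. Deuflhard & Heindl, 1979). Every positive definite matrix is the Hessian of a quadratic function, and the method minimizes that function in one step. Smale's point estimate theory reflects this property, since its invariant $\gamma$ is unchanged when the equations are multiplied by a matrix (cf. Smale, 1986).

Dedieu *et al.* (2003) carried this theory over to vector fields $X$ on a Riemannian manifold $M$ by means of

$$\gamma(X,p)=\sup_{k\ge2}\Big\|\mathrm DX(p)^{-1}\frac{\mathrm D^kX(p)}{k!}\Big\|^{\frac1{k-1}}.$$

Li & Wang (2006) replaced analyticity by $\gamma$-conditions, the simplest of which is

$$\|\mathrm DX(p)^{-1}P_{p,q}\mathrm D^2X(q)\|\le\frac{2\gamma}{(1-\gamma d(p,q))^3},\tag{1.1}$$

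where $P_{p,q}$ is parallel transport. Let $\psi(u)=1-4u+2u^2$, let $\mathbf r_p$ be the injectivity radius, and let $K_p\ge1$ be the geodesic spreading constant of these papers, which equals $1$ in non-negative curvature.

**THEOREM 1.1** (Li & Wang, 2006) Let $M$ be complete, let $X(p)=0$, and let (1.1) hold on $\mathbf B(p,r)$, where
$$r=\min\Big\{\mathbf r_p,\ \frac{K_p+4-\sqrt{K_p^2+8K_p+8}}{4\gamma}\Big\}.$$
Then Newton's sequence from any $p_0\in\mathbf B(p,r)$ is well-defined and, with $u=\gamma d(p_0,p)$,
$$d(p_n,p)\le\big(K_pu/\psi(u)\big)^{2^n-1}d(p_0,p).$$

Later work weakened the hypotheses and gave criteria without explicit curvature terms; see Alvarez *et al.* (2008), Li & Wang (2008), Wang (2011), Ferreira & Silva (2012) and Hirai *et al.* (2023). Those criteria are sufficient conditions, and most of them look affine invariant. The present paper asks whether the conclusion of such a theorem can actually hold on a ball whose size is independent of the conditioning.

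We pose the question for a wide class of methods. Let $M$ be a smooth connected $m$-dimensional Riemannian manifold. Let $\nabla$ be any smooth torsion-free connection, with curvature $R$. Let $\Phi$ be any smooth retraction, so that $\Phi_q(0)=q$ and $\mathrm d\Phi_q(0)=I$. For a $C^2$ function $f$ with $\nabla^2f(q)$ non-singular, set

$$N_f(q)=\Phi_q(v),\qquad\text{where}\quad\nabla^2f(q)(v,\cdot)=-\mathrm df(q).\tag{1.2}$$

This includes the method of Theorem 1.1 for $X=\operatorname{grad}f$ and the method of Adler *et al.* (2002). It also includes those methods of Manton (2015) that use smooth retractions: the Hessian at $0$ of a pull-back $f\circ\Psi_q$ is $\nabla^2f(q)$ for the connection with Christoffel symbols $-\partial^2\Psi_q(0)$.

At a critical point $p$ of $f$, let $\rho(f,p)$ be the supremum of the $r\in(0,1]$ such that $N_f$ is defined on $\mathbf B(p,r)$ and

$$d(N_f(q),p)\le d(q,p)^2/r\qquad\text{for }q\in\mathbf B(p,r).\tag{1.3}$$

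Here $\sup\emptyset=0$. Inequality (1.3) is the one-step estimate behind Theorem 1.1. The *weak radius* $\tilde\rho(f,p)$ is defined in the same way, but we only require that, for almost every $q\in\mathbf B(p,r)$, the linear equation in (1.2) have some solution $v$ with $\|v\|\le3d(q,p)$ for which $\Phi_q(v)$ obeys (1.3).

Write $\kappa(A)=\|A\|\|A^{-1}\|$. For positive definite operators $A$ on $T_pM$, define

$$\rho_p(A)=\sup\{\rho(f,p):f\in C^2,\ \mathrm df(p)=0,\ \nabla^2f(p)=A\},\qquad\rho_p^*(\kappa)=\inf_{\kappa(A)\le\kappa}\rho_p(A).$$

Thus $\rho_p(A)$ is the radius for the *best* function with Hessian $A$. For the classical method in $\mathbb R^m$ it equals $1$. Consider the identity

$$R(u,v)w=h(u,w)v-h(v,w)u.\tag{1.4}$$

Let $\Omega_0$ be the set of points where (1.4) holds for no symmetric form $h$. Let $\Omega\supset\Omega_0$ be the set where it holds for no symmetric positive semidefinite $h$. Both sets are open, because (1.4) forces $h=-\mathrm{Ric}/(m-1)$. For $m\ge3$, the set $\Omega$ is empty exactly when $\nabla$ is projectively flat with symmetric non-positive Ricci tensor. Our main result is the following.

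**THEOREM 1.2** Let $m\ge3$ and $p\in M$.

(i) If $p\in\Omega$, there are $c,C>0$ such that
$$c\,\kappa^{-1/2}\le\rho_p^*(\kappa)\le C\kappa^{-1/2}\qquad\text{for all }\kappa\ge1.$$

(ii) If $p\in\Omega_0$, the upper bound remains true when $\rho^*_p$ is formed with the weak radius.

(iii) If $p\notin\overline\Omega$, then $\inf_\kappa\rho_p^*(\kappa)>0$. More precisely, there are smooth functions $f_A$, linear in $A$, with $\mathrm df_A(p)=0$ and $\nabla^2f_A(p)=A$, such that on a fixed ball about $p$ the map $N_{f_A}$ is defined and is the same for all positive definite $A$.

Hence any improvement on the order $\kappa^{-1/2}$ at all points already implies the exact invariance in (iii).

**COROLLARY 1.1** Let $\nabla$ be the Levi-Civita connection.

(i) For $m\ge3$, one has $\inf_\kappa\rho_p^*(\kappa)>0$ at every $p$ if, and only if, $M$ has constant non-positive curvature.

(ii) If $m\ge2$ and all sectional curvatures at $p$ are positive, then $c\,\kappa(A)^{-1/2}\le\rho_p(A)\le C\kappa(A)^{-1/2}$ for *every* positive definite $A$.

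So the sphere is obstructed and hyperbolic space is not, which is the opposite of what $K_p$ suggests. The next result shows that a different connection or retraction often cannot help.

**COROLLARY 1.2** Let $M$ be compact, with $m\ge3$ and finite fundamental group. Then $\Omega\ne\emptyset$ for every smooth torsion-free connection. If the universal cover of $M$ is not diffeomorphic to $S^m$, then also $\Omega_0\ne\emptyset$.

In dimension at least three, this covers spheres, projective spaces, Grassmann and Stiefel manifolds and $SO(n)$.

For general vector fields we locate the same phenomenon inside $\gamma$. Dedieu *et al.* (2003, Section 6) remarked that $\gamma$ depends on the curvature, and we determine this dependence. Let $\nabla$ be the Levi-Civita connection, let $X(p)=0$, and let $A=\mathrm DX(p)$ be invertible. Let $P_x$ be parallel transport along $t\mapsto\exp_p(tx)$, $0\le t\le1$. Denote by $\gamma_0(X,p)$ Smale's classical invariant at $0$ of the map

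$$F:T_pM\to T_pM,\qquad F(x)=A^{-1}P_x^{-1}X(\exp_px).\tag{1.5}$$

Regarding $\mathrm D^kR(p)$ as a multilinear map with values in $\operatorname{End}(T_pM)$, put

$$\Lambda(A,p)=\sup_{k\ge0}\Big\|\frac{A^{-1}\mathrm D^kR(p)A}{k!}\Big\|^{\frac1{k+2}}.$$

**THEOREM 1.3** At every non-degenerate zero $p$ of a smooth vector field $X$,
$$\max\Big\{\gamma_0(X,p),\frac{\Lambda(A,p)}{17}\Big\}\le\gamma(X,p)\le4\max\{\gamma_0(X,p),\Lambda(A,p)\}.$$
If $m\ge2$ and $M$ has constant curvature $K$, then $\Lambda(A,p)=\sqrt{|K|\kappa(A)}$.

Curvature is known to obstruct other parts of Euclidean optimization, namely acceleration (Hamilton & Moitra, 2021) and good self-concordant barriers (Criscitiello *et al.*, 2026). Those obstructions come from negative curvature. A product of curvature and the size of the Hessian also appears in the Lipschitz estimates of Criscitiello & Boumal (2020). We know of no earlier upper bound for Newton's convergence ball that holds for all functions with a given Hessian. The projective geometry in Lemmas 2.2 and 4.1 is classical (cf. Nomizu & Sasaki, 1994) and is related to Cartan's axiom of planes. The continuous Newton flow and the method of majorants are also standard tools.

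## 2. Notions and preliminaries

We use the convention $R(u,v)=[\nabla_u,\nabla_v]-\nabla_{[u,v]}$. Fix $p$ and let $V=T_pM$, with norm $|\cdot|$. In Sections 2–4, the constants $c,C$ and those implied by $O(\cdot)$ depend only on the metric, $\nabla$, $\Phi$ and $p$. They never depend on $f$, $A$ or $r$.

Identify a neighbourhood of $p$ with a ball in $V$ through the exponential map of $\nabla$. Let $P_x$ be the radial parallel transport of $\nabla$, and put $\theta_x=P_x^{-1}\circ\mathrm d(\exp_p)_x$. Define $\Gamma_x(w)\in\operatorname{End}(V)$ by
$$\nabla_w(Pu)=P\big(\mathrm du(w)+\Gamma_x(w)u\big)$$
for $V$-valued functions $u$ and coordinate vectors $w$. In the expansions below, $R$ means $R(p)$.

**LEMMA 2.1** We have $\Gamma_x(x)=0$ and, for $|w|\le1$,
$$\Gamma_x(w)=\tfrac12R(x,w)+O(|x|^2),\qquad\theta_xw=w-\tfrac16R(w,x)x+O(|x|^3).$$

*Proof.* By construction $\Gamma_x(x)=0$ and $\theta_xx=x$. The structure equations are $\mathrm d\Gamma+\Gamma\wedge\Gamma=\mathcal R$ and $\mathrm d\theta+\Gamma\wedge\theta=0$, where $\mathcal R$ is the curvature form. Contracting with the radial field $x$ gives the Lie derivatives $L_x\Gamma=\mathcal R(x,\cdot)$ and $L_x\theta=\mathrm dx+\Gamma x$. The operator $L_x$ multiplies a one-form with homogeneous coefficients of degree $j$ by $j+1$. Comparing Taylor coefficients finishes the proof. □

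**LEMMA 2.2** Let $m\ge3$. If $R(\sigma,\tau)e\in\operatorname{span}\{\sigma,\tau\}$ for all $\sigma,\tau,e\in V$, then $p\notin\Omega_0$.

*Proof.* Fix $e$ and $\sigma\ne0$. The map $\tau\mapsto R(\sigma,\tau)e$ induces an endomorphism of $V/\mathbb R\sigma$ which preserves every line. It is therefore a scalar $h(\sigma,e)$, and taking traces shows that $h$ is bilinear. Antisymmetry in $\sigma,\tau$ gives (1.4). For independent $\sigma,\tau,e$, the coefficient of $\tau$ in the first Bianchi identity is $h(\sigma,e)-h(e,\sigma)$. Hence $h$ is symmetric. □

We also use the following existence theorem (Aubin & Cellina, 1984, Chapter 2). Let $\mathcal W$ be a locally bounded set-valued map on an open subset of $V$, with closed graph and non-empty convex values. Then $\dot x\in-\mathcal W(x)$ has an absolutely continuous solution from each initial point, and the solution can be continued as long as it stays in a compact subset.

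## 3. Estimates for the convergence radius

Throughout this section $f$ is $C^2$, $\mathrm df(p)=0$, and $A=\nabla^2f(p)$ is positive definite. Multiplying $f$ by a constant, we assume that $\|A\|=1$. Define $Y(x)\in V$ by
$$\langle Y(x),u\rangle=\mathrm df(P_xu).$$
Then $Y$ is $C^1$ and $Y(x)=Ax+o(|x|)$. The coordinate vector $v=-w$ solves the equation in (1.2) if, and only if,

$$\mathrm dY_x(w)-\Gamma_x(w)^*Y(x)=Y(x).\tag{3.1}$$

The next lemma is the key step. It shows that quadratic convergence determines the gradient up to a fourth-order error and a change of the argument of $A$. No bound on higher derivatives of $f$ is needed.

**LEMMA 3.1** Let $0<r<\max\{\rho(f,p),\tilde\rho(f,p)\}$. For each $x$ with $|x|\le cr$ there is $\xi\in V$ such that

$$Y(x)=A\xi+O(|x|^4/r),\qquad\xi=x+O(|x|^2/r).\tag{3.2}$$

*Proof.* In coordinates, $\Phi_x(v)=x+v+O(|v|^2)$. Fix $\varepsilon>0$ so small that the remainder is at most $|v|/2$ for $|x|,|v|\le\varepsilon$, and that $|y|/2\le d(y,p)\le2|y|$ for $|y|\le3\varepsilon$. If $|x|\le cr$ and a step $v$ with $|v|\le\varepsilon$ obeys (1.3), then $|\Phi_x(v)|\le4|x|$. It follows that $|v|\le10|x|$, and then that $|x+v|\le C_0|x|^2/r$.

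Such a step exists at every $x$ with $|x|\le cr$. If $r<\rho(f,p)$, the Newton step $v(x)$ is continuous, vanishes at $0$, and cannot have norm $\varepsilon$ when $10|x|<\varepsilon$. If $r<\tilde\rho(f,p)$, a suitable step exists for almost every $x$ by definition, and for the remaining $x$ by passing to a limit. Thus
$$\mathcal W(x)=\{w:\ w\text{ satisfies (3.1) and }|w-x|\le C_0|x|^2/r\}$$
is non-empty. It is convex and locally bounded, and it has closed graph.

Decrease $c$ so that $C_0c\le1/4$. Solve $\dot x(t)=-w(t)$, $w(t)\in\mathcal W(x(t))$, with $x(0)=x$. Then $|x(t)|\le\mathrm e^{-3t/4}|x|$, so the solution exists for all $t\ge0$. Moreover,
$$\Big|\frac{\mathrm d}{\mathrm dt}\big(\mathrm e^tx(t)\big)\Big|\le C_0\,\mathrm e^{-t/2}|x|^2/r.$$
Hence $\mathrm e^tx(t)$ tends to a limit $\xi=x+O(|x|^2/r)$, and $Z(t)=\mathrm e^tY(x(t))$ tends to $A\xi$. By (3.1) and $\Gamma_x(x)=0$,
$$\dot Z=-\Gamma_{x(t)}(w(t))^*Z=-\Gamma_{x(t)}\big(w(t)-x(t)\big)^*Z.$$
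The norm of the last coefficient is $O(|x(t)|^3/r)$, and its integral over $[0,\infty)$ is $O(|x|^3/r)$. Gronwall's inequality, applied backwards from infinity, gives $|Z(0)-A\xi|\le C|A\xi||x|^3/r$. This proves (3.2). □

Suppose that $\tau$ is a unit vector with $|A\tau|\le\lambda$, and that $|x|\le3\delta\le cr$. Since $A$ is symmetric, (3.2) yields

$$\langle Y(x),\tau\rangle=O(\lambda\delta+\delta^4/r),\qquad Y(x)=Ax+O(\delta^2/r).\tag{3.3}$$

We now compare (3.3) with two properties of $\mathrm df$: it is closed, and it is monotone along geodesics.

**PROPOSITION 3.1** Let $\sigma,\tau$ be orthonormal, with $|A\sigma|,|A\tau|\le\lambda$. Let $|e|=1$ and $\mu=|\langle Ae,R(\sigma,\tau)e\rangle|>0$. Then
$$\max\{\rho(f,p),\tilde\rho(f,p)\}\le C\mu^{-3/2}\lambda^{1/2}.$$

*Proof.* Take $r$ as in Lemma 3.1 and $0<\delta\le cr$, with $c$ small. Consider the square
$$\Sigma=\{\delta e+s\sigma+t\tau:\ |s|,|t|\le\delta/2\}.$$
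On $\Sigma$ we have $Ax=\delta Ae+O(\lambda\delta)$. Define a one-form by $\beta_x(w)=\langle Ae,R(w,x)x\rangle$. For $x\in\Sigma$ and $w\in\{\sigma,\tau\}$, Lemma 2.1 and (3.3) give

$$\mathrm d(f\circ\exp_p)_x(w)=\langle Y(x),\theta_xw\rangle=-\frac\delta6\beta_x(w)+O(\lambda\delta+\delta^4/r).\tag{3.4}$$

By the first Bianchi identity,
$$\mathrm d\beta_x(\sigma,\tau)=\langle Ae,\ 2R(\tau,\sigma)x+R(\tau,x)\sigma+R(x,\sigma)\tau\rangle=3\langle Ae,R(\tau,\sigma)x\rangle.$$
Stokes' theorem therefore gives $|\int_{\partial\Sigma}\beta|=3\mu\delta^3$. The integral of the left-hand side of (3.4) over $\partial\Sigma$ is zero. Consequently,

$$\mu\delta^2\le C_1(\lambda+\delta^3/r)\qquad\text{for }0<\delta\le cr.\tag{3.5}$$

Since $\mu\le\|R\|$, we may take $\delta=c_1\mu r$ with a small constant $c_1\le1/(2C_1)$. Then $c_1^2\mu^3r^2\le2C_1\lambda$, as required. □

**PROPOSITION 3.2** Let $e,\tau$ be unit vectors with $|A\tau|\le\lambda$ and $\mu=\langle Ae,R(e,\tau)\tau\rangle>0$. Then
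$$\rho(f,p)\le C\mu^{-3/2}\lambda^{1/2}.$$

*Proof.* Let $0<r<\rho(f,p)$. The Hessian of $f$ is non-singular on the connected set $\mathbf B(p,r)$ and positive definite at $p$. Hence it is positive definite on the whole ball.

For $0<\delta\le cr$, let $x(s)$, $0\le s\le\delta$, be the $\nabla$-geodesic with $x(0)=\delta e$ and initial velocity $P_{\delta e}\tau$. Write its velocity as $P_{x(s)}u(s)$, so that $\theta_x\dot x=u$ and $\dot u=-\Gamma_x(\dot x)u$. Lemma 2.1 first gives $u=\tau+O(\delta^2)$ and $\dot x=\tau+O(\delta^2)$. It then gives
$$x(s)=\delta e+s\tau+O(\delta^3),\qquad u(\delta)=\tau-\tfrac12\delta^2R(e,\tau)\tau+O(\delta^3).$$
The derivative $\langle Y(x(s)),u(s)\rangle$ of $f$ along the geodesic is increasing. By (3.3),
$$0\le\langle Y(x(\delta)),u(\delta)\rangle-\langle Y(\delta e),\tau\rangle=-\tfrac12\mu\delta^3+O(\lambda\delta+\delta^4/r).$$
This is (3.5) again, and we conclude as before. □

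**PROPOSITION 3.3** For every positive definite $A$, we have $\rho_p(A)\ge c\,\kappa(A)^{-1/2}$.

*Proof.* Let $\|A\|=1$ and $\kappa=\kappa(A)$. Take $f=\frac12\langle Ax,x\rangle$ on a fixed coordinate ball, extended by a cut-off. The Christoffel symbols in normal coordinates are $O(|x|)$. So the equation for $w=-v$ reads $(A+O(|x|^2))w=Ax$. For $|x|\le c\kappa^{-1/2}$ it has a unique solution, and
$$|w-x|\le C\kappa|x|^3\le C\kappa^{1/2}|x|^2.$$
Hence $|N_f(x)|\le C\kappa^{1/2}|x|^2$ on this ball, which proves the claim. □

## 4. The dichotomy

We next show that these two obstructions are the only ones.

**LEMMA 4.1** Let $m\ge3$, and let (1.4) hold with symmetric $h$ on a simply connected manifold $U$. Then each value and differential at a point of $U$ are attained by exactly one smooth solution on $U$ of

$$\nabla^2\ell=\ell h.\tag{4.1}$$

*Proof.* Apply the second Bianchi identity to three independent vectors and compare coefficients. This gives $(\nabla_uh)(v,\cdot)=(\nabla_vh)(u,\cdot)$. On $\mathbb R\oplus T^*U$ consider the connection
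$$\widehat\nabla_u(\ell,\alpha)=\big(\mathrm d\ell(u)-\alpha(u),\ \nabla_u\alpha-\ell h(u,\cdot)\big).$$
The first component of its curvature vanishes because $h$ is symmetric. The second component, evaluated at $w$, is
$$-\alpha(R(u,v)w)+\alpha(v)h(u,w)-\alpha(u)h(v,w)-\ell\big[(\nabla_uh)(v,w)-(\nabla_vh)(u,w)\big]=0.$$
Thus $\widehat\nabla$ is flat. Its parallel sections are the pairs $(\ell,\mathrm d\ell)$ with $\ell$ solving (4.1). □

*Proof of Theorem 1.2.* The lower bound in (i) is Proposition 3.3. For the upper bounds it suffices to consider large $\kappa$. Put $\lambda=1/\kappa$ and
$$A=\lambda I+(1-\lambda)\,\eta\otimes\eta,$$
where the unit vector $\eta$ is chosen below. Then $\|A\|=1$ and $\kappa(A)=\kappa$.

Let $p\in\Omega_0$. By Lemma 2.2 there are orthonormal $\sigma,\tau,\eta$ and a unit vector $e$ with $\langle\eta,R(\sigma,\tau)e\rangle\ne0$. After perturbing $e$, we also have $\langle\eta,e\rangle\ne0$. The number $\mu$ in Proposition 3.1 then has a positive limit as $\kappa\to\infty$. This proves (ii), and also (i) on $\Omega_0$.

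Let $p\in\Omega\setminus\Omega_0$. Then (1.4) holds at $p$, and $h(\tau,\tau)<0$ for some unit vector $\tau$. Choose $e=\eta\perp\tau$. Then $\langle Ae,R(e,\tau)\tau\rangle=-h(\tau,\tau)>0$, and Proposition 3.2 completes the proof of (i).

It remains to prove (iii). Near $p$, (1.4) holds with $h\ge0$. By Lemma 4.1 there are a scalar solution $u$ and a $V$-valued solution $z$ of (4.1) with
$$u(p)=1,\quad\mathrm du(p)=0,\qquad z(p)=0,\quad\mathrm dz(p)=I.$$
Use $z$ as a chart onto a small ball. Write $\partial^2$ for the ordinary Hessian in this chart, and put $\mathcal E\varphi=\mathrm d\varphi(z)$. The chain rule gives

$$\nabla^2\varphi=\partial^2\varphi+(\mathcal E\varphi)h.\tag{4.2}$$

In particular, $\partial^2u=(u-\mathcal Eu)h\ge0$ near $0$. Define
$$b(z)=1-u(z)+\int_0^1\frac{u(tz)-1}{t}\,\mathrm dt,\qquad H=\partial^2(b+u)=\int_0^1t\,\partial^2u(tz)\,\mathrm dt\ge0.$$
Then $b=O(|z|^2)$ and $\mathcal E(b+u)=u-1$. This identity and its derivative read

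$$1+\mathcal Eb=u-\mathcal Eu,\qquad H(z,\cdot)=-\mathrm db.\tag{4.3}$$

Now set
$$f_A=\tfrac12\mathrm e^{2b}\langle Az,z\rangle,$$
extended to $M$ by a fixed cut-off. By (4.3), $(\mathcal Ef_A)h=\mathrm e^{2b}\langle Az,z\rangle\partial^2u$. With $Lv=v+2\,\mathrm db(v)z$, formula (4.2) therefore becomes

$$\mathrm e^{-2b}\nabla^2f_A(v,w)=\langle ALv,Lw\rangle+\langle Az,z\rangle\big(H(v,w)-2\,\mathrm db(v)\,\mathrm db(w)\big).\tag{4.4}$$

Restrict to a ball on which $H(z,z)=-\mathcal Eb<1/2$. There $\det L=1+2\mathcal Eb>0$. The Cauchy–Schwarz inequality for $H$ also gives
$$2\,\mathrm db(v)^2\le2H(z,z)H(v,v)\le H(v,v).$$
So $\nabla^2f_A$ is positive definite on this ball for every positive definite $A$. Putting $v=z$ in (4.4) and using (4.3), we obtain
$$\nabla^2f_A(z,w)=(1+2\mathcal Eb)\,\mathrm e^{2b}\big(\langle Az,w\rangle+\langle Az,z\rangle\,\mathrm db(w)\big)=(1+2\mathcal Eb)\,\mathrm df_A(w).$$
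Hence the Newton step is

$$v=-\frac{z}{1+2\mathcal Eb}=-z+O(|z|^3),\tag{4.5}$$

whatever $A$ may be. It follows that (1.3) holds with one $r>0$ for all $A$. □

**REMARK 4.1**

(i) On hyperbolic space of curvature $-1$, one finds $u=\sqrt{1+|z|^2}$ and $f_A=2\langle A\zeta,\zeta\rangle$. Here $\zeta=z/(1+u)$ is the coordinate of the Poincaré ball.

(ii) The sign of $h$ was used only to prove that the Hessian is non-singular. Thus (4.5) solves the Newton equation near every $p\notin\overline{\Omega_0}$, and the weak radius is then bounded below. On the round sphere, the obstruction may therefore appear only through singular Hessians. At a point of $\Omega_0$ it cannot be avoided by discarding a null set of initial points.

*Proof of Corollary 1.1.* For the Levi-Civita connection, $\langle R(u,w)w,w\rangle=0$. So (1.4) implies that $h(u,w)=0$ whenever $u\perp w$, and $h$ is a multiple of the metric. By Schur's lemma, $\Omega$ is empty exactly when the curvature is a non-positive constant. Now (i) follows from Theorem 1.2.

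For (ii), normalize $\|A\|=1$ and let $e,\tau$ be orthonormal eigenvectors for the largest and smallest eigenvalues of $A$. The number $\mu$ in Proposition 3.2 is the sectional curvature of their plane, which is bounded below. Proposition 3.3 gives the other inequality. □

*Proof of Corollary 1.2.* Suppose that $\Omega_0=\emptyset$. Apply Lemma 4.1 on the compact universal cover $\widetilde M$, and let $G:\widetilde M\to\mathbb R^{m+1}$ be formed from a basis of solutions. At every point, $G$ and its $m$ partial derivatives are linearly independent. Hence $G/|G|$ is a local diffeomorphism into $S^m$. By compactness it is a covering, and so a diffeomorphism. This proves the second assertion.

Suppose further that $\Omega=\emptyset$. Choose a non-constant solution $\ell$ with positive maximum. Near a maximum point, $\nabla^2\ell=\ell h\ge0$. Along each short geodesic through this point, $\ell$ is convex and has an interior maximum, so it is constant. The set of maximum points is therefore open and closed, which is a contradiction. □

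## 5. The covariant invariant γ

From now on $\nabla$ is the Levi-Civita connection, $X(p)=0$, and $A=\mathrm DX(p)$ is invertible but need not be symmetric.

For a tensor field $T$, let $\mathrm D^kT$ be its iterated covariant differential, with each new argument placed first. Norms are suprema over unit vectors in all slots. Introduce the formal series
$$[T]=\sum_{k\ge0}\|\mathrm D^kT(p)\|\frac{t^k}{k!}.$$
Write $\ll$ for coefficientwise inequality. For a series $s$, put $s_1=\int_0^ts$ and $s_2=\int_0^ts_1$. We have $[\mathrm DT]=[T]'$. The Leibniz rule gives $[TU]\ll[T][U]$ for a product in which at most one slot of $T$ is contracted with a slot of $U$.

The series $[A^{-1}T]$, $[TA]$ and $[A^{-1}TA]$ are defined in the same way, after composing each $\mathrm D^kT(p)$ with $A^{-1}$ at its output, with $A$ at its last input, or with both. In the product rule one may insert $AA^{-1}$ at the contraction.

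**LEMMA 5.1** Let $E$ be a vector field with $E(p)=0$ and $\mathrm DE(p)=I$. Put $S=\mathrm DE-I$ and $Q(u)=R(u,E)$, and let $[S]\ll s$ and $[Q]\ll q$. If $T$ has $n$ tangent slots, counting its output, and $a\ge0$, then

$$t[T]'+a[T]\ll[\nabla_ET+aT]+(s_1+q_2)[T]'+nq_1[T].\tag{5.1}$$

If also $[A^{-1}QA]\ll q$, then (5.1) holds with $[A^{-1}\,\cdot\,]$ in place of $[\,\cdot\,]$.

*Proof.* Write $\mathcal L_a=\nabla_E+a$. For every real $a$, the Ricci identity gives

$$\mathrm D\mathcal L_aT=\mathcal L_{a+1}\mathrm DT+\mathcal K(T),\qquad\mathcal K(T)(u)=\mathrm DT(Su)+Q(u)\cdot T,\tag{5.2}$$

where $Q(u)$ acts as a derivation on the slots of $T$. By induction,
$$\mathrm D^k\mathcal L_aT=\mathcal L_{a+k}\mathrm D^kT+\sum_{i=0}^{k-1}\mathrm D^i\mathcal K(\mathrm D^{k-1-i}T).$$
At $p$ the operator $\nabla_E$ vanishes. Taking norms at $p$, we obtain
$$(a+k)\|\mathrm D^kT\|\le\|\mathrm D^k\mathcal L_aT\|+\sum_{0\le l\le i<k}\binom il\Big(\|\mathrm D^lS\|\|\mathrm D^{k-l}T\|+(n+k-1-i)\|\mathrm D^lQ\|\|\mathrm D^{k-1-l}T\|\Big).$$
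Now use
$$\sum_{i<k}\binom il=\binom k{l+1},\qquad\sum_{i<k}(k-1-i)\binom il=\binom k{l+2}.$$
After division by $k!$, this gives (5.1) for the coefficient of $t^k$. For the last assertion, apply $A^{-1}$ before taking norms. Where $\mathrm D^lQ$ acts on the output, it is replaced by $A^{-1}\mathrm D^lQ\,A$. □

Below, $s$ and $q$ have no constant term. The coefficient of $t^k$ in the last two terms of (5.1) then involves only coefficients of $[T]$ of degree less than $k$. We may therefore work with truncations, and no convergence has to be assumed.

**LEMMA 5.2** If $\gamma(X,p)\le1$, then $[R](1/17)\le200$ and $[A^{-1}RA](1/17)\le17^2$.

*Proof.* By hypothesis, $[A^{-1}X]\ll t/(1-t)$. Let $J=(\mathrm DX)^{-1}$ near $p$. Differentiating $J\,\mathrm DX=I$ and using induction on the degree, we get
$$[JA]\ll\frac1{2-(1-t)^{-2}}=\frac{(1-t)^2}{\psi(t)}.$$
We apply Lemma 5.1 to the Newton field $E=JX$. It satisfies $\mathrm DE(u)=u-J\,\mathrm D^2X(u,E)$, so
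$$[E]'\ll1+\frac2{(1-t)\psi(t)}[E].$$
The corresponding differential equation, with initial value $0$, has the solution $\varphi=t+t^2/\psi(t)$. Hence $[E]\ll\varphi$, and we may take $s=\varphi'-1$. The symmetries of $R$ give
$$\langle Q(u)v,w\rangle=-\langle R(v,w)E,u\rangle=\langle\mathrm D^2E(w,v)-\mathrm D^2E(v,w),u\rangle.$$
Since $Q(p)=0$ and $\varphi''(0)=2$, we may take $q=2(\varphi''-2)$.

Next, $\mathrm DQ(u,v)=(\nabla_uR)(v,E)+R(v,u+Su)$. The second Bianchi identity therefore becomes
$$(\nabla_ER+2R)(u,v)=\mathrm DQ(v,u)-\mathrm DQ(u,v)-R(Su,v)-R(u,Sv).$$
By Lemma 5.1 with $n=4$, every truncation $y$ of $[R]$ satisfies

$$ty'+2y\ll4\varphi'''+2sy+(s_1+q_2)y'+4q_1y.\tag{5.3}$$

Here $q_1=2s-4t$, and
$$s=\frac{2t(1-2t)}{\psi^2},\qquad\varphi'''=\frac{24-48t+96t^3-96t^4}{\psi^4}.$$
At $t=1/17$ we have $\psi=223/289$, $s<0.1744$, $\varphi'''<59.8$ and $s_1+q_2\le3t^2/\psi\le t$. Thus (5.3) gives
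$$y\le\frac{4\varphi'''}{2-10s+16t}<\frac{239.2}{1.197}<200.$$
This proves the first assertion.

Finally, the Ricci identity for $\mathrm DX$ reads
$$R(u,v)=\big(\mathrm DX\,R(u,v)+\mathrm D^3X(u,v,\cdot)-\mathrm D^3X(v,u,\cdot)\big)J.$$
Hence $[A^{-1}RA]\ll\big([R]+12(1-t)^{-2}\big)/\psi$. At $t=1/17$ the right-hand side is less than $214\cdot289/223<17^2$. □

**LEMMA 5.3** If $\gamma_0(X,p)\le1$ and $\Lambda(A,p)\le1$, then $\gamma(X,p)\le4$.

*Proof.* The values of $\mathrm D^kR(p)$ are skew-adjoint operators. The norm of such an operator equals its spectral radius, so conjugation cannot decrease it. Hence
$$[R]\ll[A^{-1}RA]\ll\frac1{1-t}.$$

This time let $E=P_xx$ be the radial field, and put $s=[S]$ and $e=[E]=t+s_1$. Both parts of Lemma 5.1 apply with $q=e/(1-t)$. Since $\nabla_EE=E$, formula (5.2) with $T=E$ and $a=-1$ gives
$$\nabla_ES+S=-S^2-R(\cdot,E)E.$$
Consequently,

$$ts'+s\ll s^2+\frac{e^2}{1-t}+(s_1+q_2)s'+2q_1s.\tag{5.4}$$

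We claim that $ts'+s\le1/3$ at $t=1/3$. The coefficient of $t^k$ on the right of (5.4) involves only coefficients of $s$ of degree less than $k$. So we may use induction on the degree of truncation, starting from $s(0)=0$. Suppose that the claim holds for a truncation of $s$, and form $e$ and $q$ from that truncation. As $s$ and $q$ have no constant term, at $t=1/3$ we get

$$s\le\tfrac16,\quad s_1\le\tfrac1{36},\quad e\le\tfrac{13}{36},\quad q\le\tfrac{13}{24},\quad q_1\le\tfrac{13}{144},\quad\frac{s_1+q_2}t\le\tfrac{49}{432}.\tag{5.5}$$

The right-hand side of (5.4) is then at most
$$\tfrac1{36}+\tfrac32\big(\tfrac{13}{36}\big)^2+\tfrac{49}{1296}+\tfrac{13}{432}<\tfrac13.$$
This proves the claim. In the limit, (5.5) holds for the full series.

Regard $P$ as a field of linear maps from the fixed space $V$ to $TM$. It has one tangent slot, and $\nabla_EP=0$. Apply Lemma 5.1 to $P$, and apply its last assertion to $PA$. If $\pi$ is a truncation of $[P]$ or of $[A^{-1}PA]$, then (5.5) gives $t\pi'\le\frac{39}{383}\pi$ at $t=1/3$. Since $\pi-1\le t\pi'$, it follows that $\pi\le9/8$.

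The normal coordinate $x=P^*E$ therefore satisfies $[x](1/3)\le13/32$. We have $X=PA\,F(x)$, and the multilinear Taylor coefficients of $F$ have norm at most $1$. Applying the product rule to the Taylor polynomials of $F$, we obtain
$$[A^{-1}X]\ll[A^{-1}PA]\sum_{j\ge1}[x]^j.$$
At $t=1/3$ this is at most $\frac98\cdot\frac{13}{19}<\frac79$. The linear term of $[A^{-1}X]$ contributes $1/3$. Hence, for $k\ge2$,
$$\frac{\|A^{-1}\mathrm D^kX(p)\|}{k!}\le\frac49\,3^k\le4^{k-1}.\qquad\square$$

*Proof of Theorem 1.3.* Differentiation along radial geodesics shows that $\mathrm D^kF(0)$ is the symmetrization of $A^{-1}\mathrm D^kX(p)$. Thus $\gamma_0\le\gamma$. Under a constant rescaling of the metric, $\gamma$, $\gamma_0$ and $\Lambda$ all scale as inverse lengths. Lemmas 5.2 and 5.3 therefore give the remaining inequalities, with values in $[0,\infty]$.

In constant curvature, $\mathrm DR=0$ and $\|A^{-1}R(u,v)A\|\le|K|\kappa(A)$ for unit vectors $u,v$. Equality holds when $u,v$ are orthogonal left singular vectors for the largest and smallest singular values of $A$. □

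## 6. Application to analytic vector fields

The theorems of Dedieu *et al.* (2003) and Li & Wang (2006) list the geometry of $M$ and the invariant $\gamma$ as separate data. At a zero of an analytic vector field, the second controls the first.

**COROLLARY 6.1** Let $M$ be complete and analytic, let $p$ be a non-degenerate zero of an analytic vector field $X$, and let $\gamma=\gamma(X,p)$. Then
$$\mathbf r_p\ge\frac1{17\gamma},$$
and all sectional curvatures on $\mathbf B(p,1/(17\gamma))$ have absolute value at most $200\gamma^2$.

*Proof.* By rescaling, it suffices to show that $\gamma\le1$ implies the two statements with $\gamma$ replaced by $1$. Along a unit-speed geodesic from $p$, the components of $R$ in a parallel frame are analytic. By Lemma 5.2 their Taylor series converge up to length $1/17$. By the identity theorem these series represent $R$ there, so $\|R\|\le200$. Since $\sqrt{200}/17<\pi$, Rauch's comparison theorem excludes points conjugate to $p$ within this length.

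In the same way, $|F(x)|\ge|x|-|x|^2/(1-|x|)>0$ for $0<|x|<1/2$. As $X(p)=0$, no geodesic loop at $p$ is shorter than $1/2$. A nearest cut point of $p$ is either conjugate to $p$ along a minimizing geodesic or the midpoint of a geodesic loop of length $2\mathbf r_p$ (do Carmo, 1992, Chapter 13). Hence $\mathbf r_p\ge1/17$. □

The condition number also enters the weaker condition (1.1), for every $C^2$ vector field.

**PROPOSITION 6.1** Let $m\ge2$, let $M$ have constant curvature $K$, and let $X(p)=0$. If (1.1) holds on $\mathbf B(p,r)$ with $r\le\min\{\mathbf r_p,1/(5\gamma)\}$, then
$$r^2|K|\,\kappa(\mathrm DX(p))\le\frac{25}{12}.$$

*Proof.* Integrating (1.1) twice along a radial geodesic gives $|F(x)-x|\le|x|/4$ for $|x|<r$. Take $x$ along a right singular vector of $A$ for its largest singular value. Let $v$ be the corresponding left singular vector, and let $u\perp v$ be one for the smallest singular value. At $\exp_px$, the Ricci identity and (1.1) give
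$$\tfrac34|K|\kappa(A)|x|\le\big|A^{-1}P_x^{-1}R(P_xu,P_xv)X\big|\le\frac{4\gamma}{(4/5)^3}\le\frac{25}{16r}.$$
Let $|x|$ tend to $r$. □

On hyperbolic space, the radius supplied by Theorem 1.1 is therefore $O(\kappa^{-1/2})$ for every vector field. The gradients of the functions in Remark 4.1(i), however, have a true radius independent of $\kappa$. On the sphere, Corollary 1.1(ii) shows that for minimization the factor $\kappa^{-1/2}$ belongs to the method itself.

## 7. Conclusion

In dimension at least three, we have classified the smooth torsion-free connections for which Newton's method at a minimizer can have a ball of uniform quadratic convergence independent of the conditioning. For all other such connections, the optimal radius has order $\kappa^{-1/2}$ on a non-empty open set. We have also expressed the covariant $\gamma$ at a non-degenerate zero, up to universal factors, through Smale's classical invariant and the conjugated derivatives of the curvature.

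The upper bounds concern the estimate (1.3), not the whole basin of attraction. The classification for surfaces, the behaviour on the boundary of $\Omega$, and the case of non-smooth retractions are not settled here.

## References

ADLER, R. L., DEDIEU, J. P., MARGULIES, J. Y., MARTENS, M. & SHUB, M. (2002) Newton's method on Riemannian manifolds and a geometric model for the human spine. *IMA J. Numer. Anal.*, **22**, 359–390.

ALVAREZ, F., BOLTE, J. & MUNIER, J. (2008) A unifying local convergence result for Newton's method in Riemannian manifolds. *Found. Comput. Math.*, **8**, 197–226.

AUBIN, J. P. & CELLINA, A. (1984) *Differential Inclusions*. Berlin: Springer.

CRISCITIELLO, C. & BOUMAL, N. (2020) An accelerated first-order method for non-convex optimization on manifolds. arXiv:2008.02252.

CRISCITIELLO, C., NIEUWBOER, H. & WALTER, M. (2026) Negative curvature obstructs the existence of good barriers for interior-point methods. arXiv:2604.07319.

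DEDIEU, J. P., PRIOURET, P. & MALAJOVICH, G. (2003) Newton's method on Riemannian manifolds: covariant alpha theory. *IMA J. Numer. Anal.*, **23**, 395–419.

DEUFLHARD, P. & HEINDL, G. (1979) Affine invariant convergence theorems for Newton's method and extensions to related methods. *SIAM J. Numer. Anal.*, **16**, 1–10.

DO CARMO, M. P. (1992) *Riemannian Geometry*. Boston, MA: Birkhäuser.

FERREIRA, O. P. & SILVA, R. C. M. (2012) Local convergence of Newton's method under a majorant condition in Riemannian manifolds. *IMA J. Numer. Anal.*, **32**, 1696–1713.

HAMILTON, L. & MOITRA, A. (2021) A no-go theorem for robust acceleration in the hyperbolic plane. *Advances in Neural Information Processing Systems*, **34**.

HIRAI, H., NIEUWBOER, H. & WALTER, M. (2023) Interior-point methods on manifolds: theory and applications. arXiv:2303.04771.

LI, C. & WANG, J. H. (2006) Newton's method on Riemannian manifolds: Smale's point estimate theory under the γ-condition. *IMA J. Numer. Anal.*, **26**, 228–251.

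LI, C. & WANG, J. H. (2008) Newton's method for sections on Riemannian manifolds: generalized covariant α-theory. *J. Complex.*, **24**, 423–451.

MANTON, J. H. (2015) A framework for generalising the Newton method and other iterative methods from Euclidean space to manifolds. *Numer. Math.*, **129**, 91–125.

NOMIZU, K. & SASAKI, T. (1994) *Affine Differential Geometry*. Cambridge: Cambridge University Press.

SMALE, S. (1986) Newton's method estimates from data at one point. *The Merging of Disciplines: New Directions in Pure, Applied and Computational Mathematics* (R. Ewing, K. Gross & C. Martin eds). New York: Springer, pp. 185–196.

WANG, J. H. (2011) Convergence of Newton's method for sections on Riemannian manifolds. *J. Optim. Theory Appl.*, **148**, 125–145.
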